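# On the Rate of the Iteration for Mixture Means at a Maximum-Likelihood Estimate from an Arbitrary Sample

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that a mixture

$$p(x)=\sum_{i=1}^m\alpha_ip_i(x),\qquad \alpha_i>0,\qquad \sum_{i=1}^m\alpha_i=1,$$

is to be fitted to points $x_1,\dots,x_N\in\mathbb R^n$. Here $m\ge2$, and $p_i$ is the normal density with mean $\mu_i$ and positive-definite covariance $\Sigma_i$. As in Walker [15], a *maximum-likelihood estimate* is any local maximizer of $L=\sum_k\log p(x_k)$ with respect to the weights, means and covariances together.

Write $P$ for the empirical measure of the sample, and put $w_i=\alpha_ip_i/p$. Every estimate satisfies the likelihood equations

$$\int w_i\,dP=\alpha_i,\qquad \int xw_i\,dP=\alpha_i\mu_i,\qquad \int(x-\mu_i)(x-\mu_i)^Tw_i\,dP=\alpha_i\Sigma_i. \tag{1}$$

With the weights and covariances held fixed, these lead to the iteration

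$$\mu_i\longmapsto M_i(\mu_1,\dots,\mu_m)=\int xw_i\,dP\Big/\int w_i\,dP,\qquad i=1,\dots,m, \tag{2}$$

which is the EM algorithm [5] for the means. Its *rate* $\rho$ at an estimate is the spectral radius of its derivative there, with the weights and covariances fixed at their estimated values.

Theorem 1 of [15] asserts that, if $m=2$ and $N\ge2n$, then with probability 1 the iteration converges locally at an estimate. It gives no bound on the rate beyond $\rho<1$. Theorem 2 of [15] treats any $m$, for sufficiently large samples from a mixture with widely separated components.

Peters and Walker [12] and Redner and Walker [13] obtained local convergence at the consistent estimate for large samples without separation. Ma, Xu and Jordan [11] bounded the large-sample rate in terms of the overlap of the components. Global results are known for two balanced components with known common covariance (Xu, Hsu and Maleki [17]; Wu and Zhou [16]). They are also known for infinite samples on the line with free weights and known common variance (Balanov and Bendory [2]). For spherical components, Kwon and Caramanis [9] showed that separation of order $\sqrt{\log m}$ gives fast local convergence when weights and variances are comparable; see also [4] and [14]. All of these results assume that the data come from a normal mixture. Deterministic guarantees exist for the related $k$-means iteration (Kumar and Kannan [8]), under a proximity condition on the data points.

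In this note we bound $\rho$ in terms of the estimate alone. The bounds hold for every sample, in every dimension, at every local maximum. Let $R$ be the least standardized distance between two estimated means, as defined in Section 2, and let $a>0$ be a lower bound for the estimated weights. We prove that

$$\rho\le\frac1{1+c(a)R^2}\quad\text{if } m=2,\qquad\qquad \rho\le\frac{6}{\sqrt a\,R^2}\quad\text{for every } m,$$

where $c(a)>0$ depends only on $a$. The covariances are unrestricted.

The first bound has the correct order as $R\to0$. For $m=3$, distinct means no longer keep $\rho$ away from 1. The second bound is sharp up to a constant factor for equal weights when $m$ is a multiple of 4, $n=m/2+1$, and $R$ exceeds a constant multiple of $m^{1/4}$. Thus, for equal weights, the separation which ensures fast convergence for all samples in all dimensions has order $m^{1/4}$, rather than $\sqrt{\log m}$.

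These results concern the iteration (2), not the iteration on all parameters. The neighborhood in which convergence takes place may depend on the sample.

## 2. Preliminary discussion.

Fix a solution of (1). We write $E_i$ and $\operatorname{sd}_i$ for expectation and standard deviation under $p_i$. A *quadratic* is a real polynomial on $\mathbb R^n$ of degree at most 2. The equations (1) say that

$$\int w_iF\,dP=\alpha_iE_iF\qquad\text{for every quadratic } F.$$

For $i\ne j$, let $R_{ij}$ be the maximum of

$$\frac{|E_iq-E_jq|}{\operatorname{sd}_iq+\operatorname{sd}_jq} \tag{3}$$

over nonconstant affine functions $q$, and put $R=\min_{i\ne j}R_{ij}$. This is the measure of separation of Anderson and Bahadur [1]. We have $R_{ij}=0$ exactly when $\mu_i=\mu_j$. If $\Sigma_i=\Sigma_j$, then $R_{ij}$ is half the Mahalanobis distance between the means.

Let $\mathcal V$ be the space of $m$-tuples $f=(f_1,\dots,f_m)$ of quadratics. We identify a single quadratic $F$ with $(F,\dots,F)$. On $\mathcal V$ define

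$$\langle f,g\rangle=\sum_i\alpha_iE_i(f_ig_i),\qquad J(f,g)=\int\Big[\sum_iw_if_ig_i-\sum_iw_if_i\sum_jw_jg_j\Big]dP .$$

Write $\|f\|^2=\langle f,f\rangle$ and $J(f)=J(f,f)$. The form $J$ is the missing information of [5] and [10]. In terms of the positive measures $\pi_{ij}=w_iw_jP$,

$$J(f)=\sum_{i<j}\int(f_i-f_j)^2\,d\pi_{ij}. \tag{4}$$

To a displacement $v=(v_1,\dots,v_m)$ of the means we attach an element $\ell\in\mathcal V$ and a function $s$ by

$$\ell_i(x)=v_i^T\Sigma_i^{-1}(x-\mu_i),\qquad s=\sum_iw_i\ell_i.$$

Then $\|\ell\|^2=\sum_i\alpha_iv_i^T\Sigma_i^{-1}v_i$, which is the squared norm of $v$ used in [15]. The derivative of $w_i$ along $v$ is $w_i(\ell_i-s)$. By (1), the derivative of $M_i$ along $v$ is therefore $\alpha_i^{-1}\int w_i(\ell_i-s)(x-\mu_i)\,dP$. Hence the derivative of (2) is the symmetric operator which represents $J$ on these elements $\ell$, and

$$\rho=\max_{\|\ell\|=1}J(\ell),\qquad \|\ell\|^2-J(\ell)=\int s^2\,dP. \tag{5}$$

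In particular $0\le\rho\le1$. If $\rho<\rho'<1$, the iteration contracts by the factor $\rho'$ near the estimate. By continuity, the same is true at every nearby fixed point for nearby weights and covariances. So $\rho<1$ gives local convergence in the full sense of Theorem 1 of [15].

Our bounds come from the second-order condition for a maximum in *all* the parameters, together with the fact that $J$ vanishes on tuples $(F,\dots,F)$.

**Lemma 1:** *At a maximum-likelihood estimate, the following hold for all $f\in\mathcal V$, all nonzero quadratics $F$, and all $\ell$ as above:*

$$J(f)\le\|f\|^2-\frac{\langle f,F\rangle^2}{\|F\|^2}\le\|f\|^2, \tag{6}$$

$$|\langle\ell,f\rangle-J(\ell,f)|\le\big(\|\ell\|^2-J(\ell)\big)^{1/2}\|f\|. \tag{7}$$

**Proof:** For small $t$, the function $\sum_i\alpha_ip_ie^{tf_i}\big/\sum_i\alpha_iE_ie^{tf_i}$ is a normal mixture whose parameters depend smoothly on $t$. Along this curve, $L/N$ changes by

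$$\int\log\sum_iw_ie^{tf_i}\,dP-\log\sum_i\alpha_iE_ie^{tf_i}.$$

The second derivative at $t=0$ is

$$J(f)-\|f\|^2+\langle f,1\rangle^2. \tag{8}$$

It is nonpositive at a local maximum, so $J(f)\le\|f\|^2$. By (4), $J(f)=J(f-tF)\le\|f-tF\|^2$ for every real $t$. Minimizing over $t$ gives (6). Inequality (7) follows from the Cauchy–Schwarz inequality for the positive semi-definite form $\langle\cdot,\cdot\rangle-J$. ∎

For two components this already gives an explicit bound, which involves the ratio of the covariances.

**Lemma 2:** *Let $m=2$, and consider a maximum-likelihood estimate with $d=\mu_1-\mu_2\ne0$. Suppose that $W/\kappa\le\Sigma_i\le W$ for $i=1,2$, where $W$ is positive-definite and $\kappa\ge1$. Put*

$$\Delta^2=d^TW^{-1}d,\qquad H=1+\frac1{\alpha_1\alpha_2\Delta^2}+\Big(\frac\Delta2+\frac{1-1/\kappa}{\Delta}\Big)^2 .$$

*Then, for every $v$,*

$$\sum_i\alpha_iv_i^TW^{-1}v_i\le H\big(\|\ell\|^2-J(\ell)\big). \tag{9}$$

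*Consequently $1-\rho\ge1/(\kappa H)$.*

**Proof:** Choose coordinates in which $W=I$, and let $v\neq0$. Put $V=\sum_i\alpha_i|v_i|^2$ and $e=v_1-v_2$. By the Cauchy–Schwarz inequality, $|v_1\pm v_2|^2\le V/(\alpha_1\alpha_2)$.

The symmetric matrix

$$B=\frac{ed^T+de^T}{\Delta^2}-\frac{(e^Td)\,dd^T}{\Delta^4}$$

satisfies $Bd=e$ and $\operatorname{tr}B^2\le2|e|^2/\Delta^2$. Its rank is at most 2, so its trace norm is at most $2|e|/\Delta$. Since $Bd=e$, there is a quadratic $F$ with Hessian $B$, with $\nabla F(\mu_i)=v_i$ for $i=1,2$, and with $\int Fp\,dx=0$. Integration by parts gives

$$\langle\ell,F\rangle=\sum_i\alpha_iv_i^T\nabla F(\mu_i)=V.$$

Moreover,

$$(\operatorname{sd}_iF)^2=v_i^T\Sigma_iv_i+\tfrac12\operatorname{tr}(B\Sigma_iB\Sigma_i)\le|v_i|^2+|e|^2/\Delta^2,$$

$$|E_1F-E_2F|=\tfrac12\big|d^T(v_1+v_2)+\operatorname{tr}B(\Sigma_1-\Sigma_2)\big|\le\frac\Delta2|v_1+v_2|+\frac{1-1/\kappa}{\Delta}|e|.$$

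Therefore

$$\|F\|^2=\sum_i\alpha_i(\operatorname{sd}_iF)^2+\alpha_1\alpha_2(E_1F-E_2F)^2\le HV.$$

Now (6) with $f=\ell$ gives (9). The last assertion follows from (5) and $\|\ell\|^2\le\kappa V$. ∎

## 3. Bounds on the rate of local convergence.

We begin with two components, and remove the dependence on $\kappa$.

**Theorem 1:** *For each $a\in(0,\frac12]$ there is a constant $c(a)>0$ with the following property. Let $m=2$, and let $n$, $N$ and the sample be arbitrary. At every maximum-likelihood estimate whose weights are at least $a$,*

$$\rho\le\frac1{1+c(a)R^2}.$$

*In particular, the iteration (2) converges locally and linearly at every such estimate with $\mu_1\ne\mu_2$.*

**Proof:** Put $R_0^2=12/\sqrt a$. If $R\ge R_0$, then Theorem 2 below, whose proof uses only Lemma 1, gives

$$\rho\le R_0^2/(2R^2)\le(1+R^2/R_0^2)^{-1}.$$

The case $R=0$ is trivial. So let $0<R<R_0$, and put $\gamma=1-\rho$. It suffices to contradict the assumption

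$$\gamma\le\varepsilon^2R^2$$

when $\varepsilon$ is small enough in terms of $a$. Below, the positive constants $c$ and those implied by $O(\cdot)$ depend only on $a$. Note that $R=O(1)$.

Choose $v$ with $\|\ell\|=1$ and $J(\ell)=\rho$. Write $\lambda_i=\operatorname{sd}_i\ell_i$, $h=\ell_1-\ell_2$ and $\pi=\pi_{12}$. Then $\alpha_1\lambda_1^2+\alpha_2\lambda_2^2=1$, so $\lambda_i=O(1)$. We also have

$$\int h^2\,d\pi=\rho\ge\tfrac12,\qquad \int s^2\,dP=\gamma=O(\varepsilon^2),\qquad \int\ell_i^4\,d\pi\le3\lambda_i^4. \tag{10}$$

The last inequality is (6) applied to $(\ell_1^2,0)$ and to $(0,\ell_2^2)$.

*Step 1: both $\lambda_i$ are at least $c$.* Since $\pi\le w_iP$ and $w_1\ell_1=s-w_2\ell_2$,

$$\int|\ell_1|\,d\pi\le\sqrt\gamma+\lambda_2,\qquad \int\ell_2^2\,d\pi\le\lambda_2^2.$$

Hölder's inequality and (10) give $\int\ell_1^2\,d\pi=O\big((\sqrt\gamma+\lambda_2)^{2/3}\big)$. As $\int h^2\,d\pi\ge\frac12$, this forces $\lambda_2\ge c$ for small $\varepsilon$. By symmetry, $\lambda_1\ge c$.

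*Step 2: a function with large variance under both components.* Put $\eta_i=\ell_i/\lambda_i$, which is standard normal under $p_i$. Apply (9) with $W=\Sigma_1+\Sigma_2$. For this choice $R\le\Delta\le\sqrt2R$, so $H=O(R^{-2})$ whatever the value of $\kappa$. Hence $v_i^TW^{-1}v_i=O(\varepsilon^2)$, and

$$\lambda_2=v_2^T\nabla\eta_2\le O(\varepsilon)\big(1+(\operatorname{sd}_1\eta_2)^2\big)^{1/2}.$$

Thus $\operatorname{sd}_1\eta_2\ge c/\varepsilon$, and likewise $\operatorname{sd}_2\eta_1\ge c/\varepsilon$. Set

$$\zeta=\eta_1+\eta_2,\qquad z_i=\frac{\zeta}{\operatorname{sd}_i\zeta},\qquad \tau_i=E_iz_i,\qquad \tau=\max_i|\tau_i|.$$

We have $\operatorname{sd}_1\zeta\ge\operatorname{sd}_1\eta_2-1$. By the definition of $R$,

$$|E_1\zeta|=|E_1\eta_2-E_2\eta_2|\le R(\operatorname{sd}_1\eta_2+1).$$

The same holds with the indices exchanged. Therefore

$$|z_i|\le O(\varepsilon)|\zeta|\ \text{ on }\mathbb R^n,\qquad \tau\le2R. \tag{11}$$

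*Step 3: a quadratic majorant of $|h|$.* Define

$$g_i=\frac{\lambda_i}{\sqrt8}\,(2+\eta_i^2-z_i^2),\qquad G=(g_1,-g_2)\in\mathcal V.$$

For either choice of signs,

$$\sqrt8\,(g_1+g_2\mp h)=\lambda_1(\eta_1\mp\sqrt2)^2+\lambda_2(\eta_2\pm\sqrt2)^2-\lambda_1z_1^2-\lambda_2z_2^2.$$

The first two terms on the right have sum at least $\frac12\min(\lambda_1,\lambda_2)\zeta^2$. By Step 1 and (11), it follows that $g_1+g_2\ge|h|+c\zeta^2$ everywhere. Squaring and integrating gives

$$J(G)\ge\rho+c\int|h|\zeta^2\,d\pi. \tag{12}$$

Under $p_i$, the variables $\eta_i$ and $z_i$ are jointly normal with means $0$ and $\tau_i$ and unit variances. If $k_i$ is their covariance, then

$$E_i(2+\eta_i^2-z_i^2)^2=(2-\tau_i^2)^2+(4+4\tau_i^2-4k_i^2)=8+\tau_i^4-4k_i^2.$$

Hence

$$\|G\|^2\le1+\tau^4/8. \tag{13}$$

Combining (6), (12) and (13), we obtain $\int|h|\zeta^2\,d\pi=O(\gamma+\tau^4)$.

*Step 4: $\tau=O(\sqrt\gamma)$.* Take $f=(\eta_1z_1,0)$. Then $\|f\|=O(1)$ and $\langle\ell,f\rangle=\alpha_1\lambda_1\tau_1$. By (11),

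$$|J(\ell,f)|=\Big|\int h\eta_1z_1\,d\pi\Big|\le O(\varepsilon)\Big(\int|h|\zeta^2\,d\pi\Big)^{1/2}\Big(\int|h|\eta_1^2\,d\pi\Big)^{1/2}.$$

The last integral is at most $\sqrt3$, by (10) and the Cauchy–Schwarz inequality. Thus (7) gives $|\tau_1|=O(\sqrt\gamma+\varepsilon\tau^2)$, and the same bound holds for $\tau_2$. Since $\tau=O(1)$, the term $\varepsilon\tau^2$ can be absorbed when $\varepsilon$ is small. So $\tau=O(\sqrt\gamma)=O(\varepsilon R)$.

*Step 5: the contradiction.* By the definition of $R$, there is an affine function $y$ with $\operatorname{sd}_1y+\operatorname{sd}_2y=1$ and $E_1y=-E_2y=R/2$. Then $\|y\|=O(1)$, and

$$E_i(g_iy)=\frac{\lambda_i}{\sqrt8}\Big[(2-\tau_i^2)E_iy-2\tau_i\operatorname{Cov}_i(z_i,y)\Big].$$

It follows that

$$\langle G,y\rangle=\frac R{\sqrt8}(\alpha_1\lambda_1+\alpha_2\lambda_2)+O(\varepsilon R)\ge cR.$$

Apply (6) with $f=G$ and $F=y$. Together with (12) and (13), it gives

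$$1-\gamma\le J(G)\le1+O(\varepsilon^4R^4)-cR^2.$$

For small $\varepsilon$ this contradicts $\gamma\le\varepsilon^2R^2$. ∎

The order $R^2$ is exact as $R\to0$. Take equal weights, identity covariances, and means $\pm Re_1$ with $n\ge2$. For every sample having this estimate, Lemma 2 gives

$$1-\rho\ge R^2/(1+R^2+R^4).$$

If $P$ is replaced by the mixture itself and $v=(e_2,-e_2)$, then $s=(e_2^Tx)\tanh(Re_1^Tx)$, and (5) gives $1-\rho\le R^2(1+R^2)$. Lemma 3 in the appendix transfers this upper bound, in the limit, to finite samples.

We next return to the almost-sure statement of [15]. The appendix of that report treats the parameters as constants, although an estimate depends on the sample. The distinction matters. By (1), $\int s\,dP=0$, so the form $\int s^2\,dP$ has rank at most $N-1$. Hence $\rho=1$ at every solution of (1) whenever $N\le mn$. The following corollary allows for this dependence and does not assume $N\ge2n$.

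**Corollary:** *Let $m=2$ and $N\ge3$. For Lebesgue-almost every sample, $\rho<1$ at every maximum-likelihood estimate. In particular, almost every sample with $3\le N\le2n$ has no such estimate.*

**Proof:** Let $X$ denote the sample and $\theta$ the full parameter. The real-analytic set $\{(X,\theta):\nabla_\theta L=0\}$ is a countable union of analytic manifolds [3]. By Sard's theorem, almost every $X$ is a regular value of the projection of each of them to the sample space. Fix such an $X$ and an estimate $\theta$. For every $\dot X$ there is then a $\dot\theta$ with

$$\nabla_\theta^2L\,\dot\theta+\nabla_X\nabla_\theta L\,\dot X=0.$$

Suppose that $\rho=1$. By (5), some $v\ne0$ has $s(x_k)=0$ for all $k$. By (8), the quadratic form $\nabla_\theta^2L$ vanishes at $v$. This form is semi-definite, so $v$ lies in its kernel. The derivative of $L$ along $v$ is $\sum_ks(x_k)$. Multiplying the displayed equation by $v$ therefore gives $\nabla s(x_k)=0$ for all $k$.

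By Theorem 1, $\mu_1=\mu_2$, and we take this point as origin. Inequality (6), with $f=\ell$ and $F$ linear, gives $\alpha_1v_1=-\alpha_2v_2=:u\ne0$. Put

$$b_i=\Sigma_i^{-1}u,\qquad D=\Sigma_1^{-1}-\Sigma_2^{-1},\qquad r(x)=p_2(x)/p_1(x)=r_0e^{x^TDx/2}.$$

Then $sp/p_1=b_1^Tx-r\,b_2^Tx$. At each sample point $x$ this function and its gradient vanish, that is,

$$b_1^Tx=r\,b_2^Tx,\qquad b_1=rb_2+r(b_2^Tx)Dx.$$

These equations imply $(b_2^Tx)\,x^TDx=0$. If $b_2^Tx\ne0$, then $r(x)=r_0$. If $b_2^Tx=0$, then $b_1^Tx=0$. In both cases $(b_1-r_0b_2)^Tx=0$. By (1) the sample spans $\mathbb R^n$, so $b_1=r_0b_2$. The gradient equation now gives $r(x)=r_0$ also at the sample points with $b_2^Tx=0$.

Thus each $w_i$ is constant on the sample, and (1) yields $p_1=p_2$. Now $v=(u/\alpha_1,-u/\alpha_2)$ has $s\equiv0$ for *every* $u$. Inequality (7) with $f=(\ell_1^2,0)$ gives $\int\ell_1^3\,dP=0$. So every coordinate of the sample has third central moment zero. For $N\ge3$ this is a nontrivial polynomial condition on $X$, and it holds only on a null set. ∎

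We turn to an arbitrary number of components, which may be separated through either their means or their covariances. Let $T_{ij}$ be the maximum of (3) over nonconstant quadratics $q$, and put

$$S=\min_{i\ne j}\max\{R_{ij}^2,\,T_{ij}\}\ge R^2.$$

For example, if $\mu_i=\mu_j=0$ and $\Sigma_j=2\Sigma_i$, then $q=x^T\Sigma_i^{-1}x$ shows that $T_{ij}\ge\sqrt{n/18}$.

**Theorem 2:** *Let $m$, $n$, $N$ and the sample be arbitrary. At every maximum-likelihood estimate with $S>0$ whose weights are at least $a>0$,*

$$\rho\le\frac6{\sqrt a\,S}.$$

*In particular, the iteration (2) converges locally and linearly if $S>6/\sqrt a$.*

**Proof:** We first bound the total mass of $\pi_{ij}$. Let $q$ be a nonconstant quadratic with $E_jq-E_iq=T(\operatorname{sd}_iq+\operatorname{sd}_jq)$ and $T>0$. Put

$$y_i=\frac{q-E_iq}{\operatorname{sd}_iq},\qquad y_j=\frac{E_jq-q}{\operatorname{sd}_jq},\qquad t=\frac{\operatorname{sd}_iq}{\operatorname{sd}_iq+\operatorname{sd}_jq}.$$

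Then $ty_i+(1-t)y_j=T$ identically. Take $f_i=ty_i$ and $f_j=-(1-t)y_j$, with the other entries zero. By (4) and (6),

$$T^2\,\pi_{ij}(\mathbb R^n)\le\max(\alpha_i,\alpha_j).$$

If $q$ is affine, we may instead take $f_i=ty_i^2$ and $f_j=-(1-t)y_j^2$. By convexity $f_i-f_j\ge T^2$, and so

$$T^4\,\pi_{ij}(\mathbb R^n)\le3\max(\alpha_i,\alpha_j).$$

Since $\max(\alpha_i,\alpha_j)\le\alpha_i\alpha_j/a$, the measure $\pi_i=\sum_{j\ne i}\pi_{ij}$ has mass at most $3\alpha_i/(aS^2)$.

Next apply (6) to the tuple whose only nonzero entry is $\ell_i^2$. This gives $\int\ell_i^4\,d\pi_i\le3\alpha_i(E_i\ell_i^2)^2$. By (4) and the Cauchy–Schwarz inequality,

$$J(\ell)\le2\sum_i\int\ell_i^2\,d\pi_i\le2\sum_i\frac{3\alpha_iE_i\ell_i^2}{\sqrt a\,S}=\frac6{\sqrt a\,S}\|\ell\|^2.\qquad∎$$

For equal weights, Theorem 2 gives $\rho\le6\sqrt m/R^2$. The use of moment bounds to obtain a separation which is a small power of $m$ is familiar from work on clustering [6], [7]. There the moment bounds come from assumptions on the distribution. Here they follow from local maximality.

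Our last theorem shows the limits of Theorems 1 and 2. Call a rate $\rho_0$ *attainable* at a parameter $\theta$ if there is a sequence of samples having maximum-likelihood estimates, with nonsingular Hessians, which converge to $\theta$ and satisfy $\liminf\rho\ge\rho_0$. Such estimates persist under small changes of the sample, so these examples cannot be removed by discarding a null set.

**Theorem 3:**

*(a) For $m=2$ and $n=3$, the rate 1 is attainable at a parameter with equal weights, equal means and different covariances.*

*(b) For $m=3$ and $n=2$, the rate 1 is attainable at a parameter with equal weights and noncollinear means.*

*(c) There is an absolute constant $C$ with the following property. Let $m$ be a multiple of 4, $n=m/2+1$, and $R\ge C\sqrt{\log m}$. Then the rate $(1+16R^2/\sqrt m)^{-1}$ is attainable at a parameter with equal weights, identity covariances and separation $R$.*

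The proof is given in the appendix. By (a), distinct components cannot replace distinct means in Theorem 1. By (b), for $m=3$ no continuous bound in terms of the estimate is less than 1 whenever the means are distinct. By (c), $\rho$ can tend to 1 as $m\to\infty$ whenever $C\sqrt{\log m}\le R=o(m^{1/4})$.

## Appendix

We prove Theorem 3. The equations (1), the form $J$ and the formulas (5) make sense for any probability measure $P$ with finite moments. The next lemma allows us to construct a measure in place of a sample.

**Lemma 3:** *Let $\theta$ have distinct components. Let $P$ be a probability measure with finite moments of all orders for which (1) holds and $J(f)\le\|f\|^2$ on $\mathcal V$. Then the number $\rho$ given by (5) is attainable at $\theta$.*

**Proof:** The measure $p\,dx$ satisfies (1), and for this measure

$$\|f\|^2-J(f)=\int\Big(\sum_i\alpha_if_ip_i\Big)^2p^{-1}\,dx.$$

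This is positive for $f\ne0$. Indeed, along a generic line one of the nonzero terms $f_ip_i$ dominates the others at infinity.

Both (1) and $J$ are linear in the measure. So for $0<t<1$, the measure $P_t=(1-t)P+tp\,dx$ satisfies (1) and has $J(f)<\|f\|^2$ for $f\ne0$. The elements $f\perp1$ give local coordinates on the parameter space, as in the proof of Lemma 1. By (8), $\theta$ is a critical point of $\int\log p\,dP_t$ with negative-definite Hessian.

Draw independent samples from $P_t$. Near $\theta$, the function $\log p$ and its parameter derivatives of order at most 3 are bounded by a polynomial in $|x|$. By the strong law, $L/N$ and its first two derivatives almost surely converge uniformly near $\theta$. Hence there are local maxima with nonsingular Hessians which tend to $\theta$, and their rates tend to the rate of $P_t$. Now let $t\to0$. ∎

In each example, $P$ consists of *shared* points, at which two components have equal weights $w_i$, and *core* points, at which one component dominates. Let $\sigma_i$ be the restriction of $w_iP/\alpha_i$ to the shared points. These points contribute to $J(f)$ the amount

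$$\sum_i\alpha_i\int f_i^2\,d\sigma_i-\int_{\text{shared}}\Big(\sum_iw_if_i\Big)^2dP. \tag{14}$$

In coordinates $z$ which are standard normal under $p_i$, a quadratic can be written as

$$F=c_0+\sum_lc_lz_l+\sum_{l<l'}c_{ll'}z_lz_{l'}+\sum_ld_l(z_l^2-1). \tag{15}$$

Then $E_iF^2=c_0^2+\sum c_l^2+\sum c_{ll'}^2+2\sum d_l^2$.

**Proof of (a):** Call the third coordinate $y$. Take equal weights, zero means, and

$$\Sigma_1=\operatorname{diag}(\varepsilon^2,1,1),\qquad \Sigma_2=\operatorname{diag}(1,\varepsilon^2,1).$$

Spread mass $\frac12$ uniformly over the shared points $(\pm\varepsilon,\pm\varepsilon,\pm\sqrt2)$. Spread mass $\frac12$ uniformly over the core points $(\pm\varepsilon u,\pm t,0)$ and $(\pm t,\pm\varepsilon u,0)$.

By symmetry, all of (1) holds except possibly two variance equations. For $(u,t)$ near $(1,\sqrt2)$, the smaller weight at a core point is $O(e^{-c/\varepsilon^2})$. The two equations therefore read

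$$(1+u^2)/2=1,\qquad(\varepsilon^2+t^2)/2=1,$$

up to terms which tend to zero with all their derivatives as $\varepsilon\to0$. The implicit function theorem solves them for small $\varepsilon$.

The parts of $f$ which are even and odd in $y$ are orthogonal for both $J$ and $\langle\cdot,\cdot\rangle$. In suitably ordered standardized coordinates, $\sigma_i$ has mass $\frac12$ and is uniform on $(\pm1,\pm\varepsilon,\pm\sqrt2)$.

If $F$ is odd in $y$, it vanishes at the core points, and (15) gives $\int F^2\,d\sigma_i\le E_iF^2$. If $F$ is even in $y$, then (15) and the Cauchy–Schwarz inequality give

$$\int F^2\,d\sigma_i\le\tfrac12\Big(1+\tfrac12(1-\varepsilon^2)^2+\tfrac12\Big)E_iF^2\le\Big(1-\frac{\varepsilon^2}4\Big)E_iF^2.$$

The core points contribute only $O(e^{-c'/\varepsilon^2})\|f\|^2$ to $J(f)$. Hence $J(f)\le\|f\|^2$ on $\mathcal V$ for small $\varepsilon$.

Finally, $\ell=(y,-y)$ has $s=0$ on the support of $P$. So $\rho=1$, and Lemma 3 applies. ∎

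**Proof of (b):** Let $e_1,e_2,e_3$ be unit vectors in the plane at mutual angles $2\pi/3$, and let $e_i^\perp$ be $e_i$ rotated through $\pi/2$. Take equal weights. Let $p_i$ be the normal density under which

$$X_i=(e_i^Tx-1)/\varepsilon,\qquad Y_i=\sqrt{2/3}\;x^Te_i^\perp$$

are independent standard normal variables. Its mean is $e_i$, and the three components lie along the sides of an equilateral triangle.

Spread mass $\beta$ uniformly over the six shared points $-2(1+\varepsilon t)e_l$, where $t=\xi\pm\frac12$. Spread mass $1-\beta$ uniformly over the six core points $(1+\varepsilon t)e_l$, where $t=\xi'\pm u$.

At a shared point, the two components $i\ne l$ have $X_i=t$ and $Y_i=\pm\sqrt2(1+\varepsilon t)$, with opposite signs. At a core point, $X_l=t$ and $Y_l=0$. The remaining weights at these points are $O(e^{-c/\varepsilon^2})$.

We impose (1) and the additional equation $\int w_iX_iY_i^2\,dP=0$. By symmetry these reduce to four equations, for the moments of $Y_i^2$, $X_iY_i^2$, $X_i$ and $X_i^2$. They extend smoothly to $\varepsilon=0$, where they become

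$$2\beta=1,\qquad2\beta\xi=0,\qquad\beta\xi+(1-\beta)\xi'=0,\qquad\beta(\xi^2+\tfrac14)+(1-\beta)(\xi'^2+u^2)=1.$$

The solution $\beta=\frac12$, $\xi=\xi'=0$, $u=\sqrt7/2$ has nonsingular Jacobian. So the equations can be solved for small $\varepsilon>0$.

Let $\ell=(Y_1,Y_2,Y_3)$. Every support point lies on an axis of symmetry, so $s=0$ there and $\rho=1$. Moreover,

$$J(\ell,f)=\sum_i\int w_iY_if_i\,dP=\langle\ell,f\rangle\qquad\text{for all }f\in\mathcal V.$$

Here the terms odd in $Y_i$ vanish by symmetry, and the terms $Y_i^2$ and $X_iY_i^2$ are fixed by the equations above. Thus $\ell$ is an eigenvector of $J$, relative to $\langle\cdot,\cdot\rangle$, with eigenvalue exactly 1.

It remains to show that the other eigenvalues are less than 1. Expressed in the coordinates $(X_i,Y_i)$, the form $J$ converges as $\varepsilon\to0$ to a form $J_0$. This form is given by (14), with $\sigma_i$ of mass $\frac12$ and uniform on $(\pm\frac12,\pm\sqrt2)$. In the notation (15),

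$$\int F^2\,d\sigma_i=\tfrac12\big(c_0-\tfrac34d_1+d_2\big)^2+\tfrac18c_1^2+c_2^2+\tfrac14c_{12}^2\le c_2^2+\tfrac{57}{64}\big(E_iF^2-c_2^2\big).$$

So $J_0(f)\le\|f\|^2$. Equality requires each $f_i$ to be a multiple of $Y_i$, and the last term of (14) then forces the three multipliers to agree. Thus 1 is the largest eigenvalue of $J_0$, and it is simple.

By continuity, for small $\varepsilon$ all but one of the eigenvalues of $J$ are less than 1. The remaining one equals 1, and Lemma 3 applies. ∎

**Proof of (c):** Put

$$k=\frac m4,\qquad r=\sqrt2R,\qquad t=\frac{r^2}{\sqrt k}=\frac{4R^2}{\sqrt m},\qquad \beta=\frac1{2(1+2t)^2},\qquad b^2=2(1+t).$$

Denote the coordinates by $x^1,\dots,x^{2k},y$, and split $\{1,\dots,2k\}$ into two sets $A$ and $B$ of size $k$. Take equal weights, identity covariances, and the $m$ means $\pm re_l$, $l\le2k$. The separation is $R$. We may assume $r\ge5$.

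*The measure.* The shared part has mass $\beta$ and is distributed as follows. Choose $i\in A$, $j\in B$ and $\omega=\pm1$ uniformly and independently. With further independent signs, put

$$x^i=\pm(r+\omega),\qquad x^j=\pm(r+\omega),\qquad x^l=\pm1\ \ (l\ne i,j),\qquad y=\pm b.$$

Each component also has a core of mass $(1-\beta)/m$. In the core of the component with mean $re_i$, $i\in A$, the coordinates of the displacement from that mean are independent. Each takes two values with equal probability. The $i$th has mean $\xi$, and the others have mean zero. The second moments are $u_1$ for the $i$th coordinate, $u_2$ for the rest of $A$, $u_3$ for $B$, and $u_4$ for $y$. (If $k=1$, omit $u_2$.) The other cores are obtained by symmetry. The equations (1) then reduce to one moment equation for each of $\xi,u_1,\dots,u_4$.

*Ideal weights.* We first calculate as if the $w_i$ were $\frac12,\frac12$ for the two nearest means at a shared point, and 1 for the nearest mean at a core point.

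Fix the component with mean $re_i$, $i\in A$, and write $\sigma$ for its shared measure. Under $\sigma/\beta$, the coordinate $y=\pm b$ is independent of the displacement $z\in\mathbb R^{2k}$ in the other coordinates. The vector $z$ is obtained from a vector $\chi$ of independent signs by replacing $\chi_j$ with $\chi_j(r+\chi_i)$, where $j$ is uniform in $B$. It has mean zero and diagonal covariance, with entries 1 on $A$ and $1+r^2/k\le1+t$ on $B$. The moment equations therefore have the solution

$$\xi=0,\qquad u_1=u_2=1,\qquad u_3=\frac{1-\beta(1+r^2/k)}{1-\beta},\qquad u_4=\frac{1-\beta b^2}{1-\beta}. \tag{16}$$

Since $t\ge1/\sqrt k$, each $u_l$ lies in $[1/(3\sqrt k),1]$.

Write $|\cdot|_2$ for the $L^2$ norm under the standard normal law. Let $F_0(z)$ be a quadratic as in (15), and put $c_{jl}=c_{lj}$. Then $EF_0(\chi)^2\le|F_0|_2^2$, and

$$F_0(z)-F_0(\chi)=(z_j-\chi_j)\Big(c_j+\sum_{l\ne j}c_{jl}\chi_l\Big)+d_j(z_j^2-1).$$

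We have $|z_j-\chi_j|\le r$ and $|z_j^2-1|\le r^2+2r$. Averaging over $\chi$ and $j$, we find that this difference has root mean square at most

$$\Big(\sqrt2\,r+\frac{r^2+2r}{\sqrt2}\Big)\frac{|F_0|_2}{\sqrt k}\le2t\,|F_0|_2.$$

Hence $EF_0(z)^2\le(1+2t)^2|F_0|_2^2$.

A general quadratic has the form $F=F_0(z)+yF_1(z)+d(y^2-1)$ with $F_1$ affine, and $|F|_2^2=|F_0|_2^2+|F_1|_2^2+2d^2$. Since $b^2-1=1+2t$,

$$\begin{aligned}\int F^2\,d\sigma&\le\beta(1+2t)^2\big(|F_0|_2+|d|\big)^2+\beta b^2(1+t)|F_1|_2^2\\&\le\tfrac34\big(|F_0|_2^2+2d^2\big)+\Big(\frac{1+t}{1+2t}\Big)^2|F_1|_2^2\le\Big(1-\frac1{4\sqrt k}\Big)|F|_2^2.\end{aligned}$$

With ideal weights the cores contribute nothing to $J$. By (14),

$$J(f)\le\Big(1-\frac1{4\sqrt k}\Big)\|f\|^2. \tag{17}$$

Let $\ell$ have entry $y$ for the means on the axes in $A$, and entry $-y$ for those on the axes in $B$. Then $\|\ell\|=1$, and with ideal weights

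$$J(\ell)=\beta b^2=\frac1{1+4t}+\frac t{(1+2t)^2(1+4t)}. \tag{18}$$

*True weights.* The true weight of the component with mean $\pm re_l$ is proportional to $e^{\pm rx^l}$. As long as the core displacements are at most 2 in each coordinate, the true and ideal weights differ by at most $me^{-r(r-4)}$. All coordinates of all support points are $O(r)$. So passing to the true weights changes each standardized moment, and the operator of $J$ in norm, by at most

$$\vartheta=(m+r)^{C'}e^{-r(r-4)},$$

where $C'$ is absolute. If $C$ is large enough, $\vartheta$ is less than both $1/(12\sqrt k)$ and the last term of (18).

Since $1-\beta\ge\frac12$, the true moment equations say that $(\xi,u_1,\dots,u_4)$ equals the point (16) plus a continuous error of size at most $2\vartheta$ in each coordinate. Brouwer's theorem gives a solution in the cube of radius $2\vartheta$ about that point.

For the resulting measure, (1) holds exactly. By (17), $J(f)\le\|f\|^2$, and by (18), $\rho>1/(1+4t)$. As $4t=16R^2/\sqrt m$, Lemma 3 completes the proof. ∎

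## REFERENCES

1. T.W. Anderson and R.R. Bahadur, "Classification into two multivariate normal distributions with different covariance matrices," Ann. Math. Statist. 33 (1962), pp. 420–431.
2. A. Balanov and T. Bendory, "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252 (2026).
3. E. Bierstone and P.D. Milman, "Semianalytic and subanalytic sets," Publ. Math. IHÉS 67 (1988), pp. 5–42.
4. X. Bing, D. Kong and B. Li, "Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models," arXiv:2509.08237 (2025).
5. A.P. Dempster, N.M. Laird and D.B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B 39 (1977), pp. 1–38.
6. S.B. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," Proc. STOC, 2018.
7. P.K. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," Proc. STOC, 2018.
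8. A. Kumar and R. Kannan, "Clustering with spectral norm and the k-means algorithm," Proc. FOCS, 2010.
9. J. Kwon and C. Caramanis, "The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians," Proc. COLT, 2020; arXiv:2002.00329.
10. T.A. Louis, "Finding the observed information matrix when using the EM algorithm," J. Roy. Statist. Soc. B 44 (1982), pp. 226–233.
11. J. Ma, L. Xu and M.I. Jordan, "Asymptotic convergence rate of the EM algorithm for Gaussian mixtures," Neural Computation 12 (2000), pp. 2881–2907.
12. B.C. Peters and H.F. Walker, "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions," SIAM J. Appl. Math. 35 (1978), pp. 362–378.
13. R.A. Redner and H.F. Walker, "Mixture densities, maximum likelihood and the EM algorithm," SIAM Review 26 (1984), pp. 195–239.
14. N. Segol and B. Nadler, "Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM," arXiv:2101.00575 (2021).
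15. H.F. Walker, "On the numerical evaluation of the maximum-likelihood estimate of mixture means," Report 44, Department of Mathematics, University of Houston, 1975.
16. Y. Wu and H.H. Zhou, "Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations," arXiv:1908.10935 (2019).
17. J. Xu, D. Hsu and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," arXiv:1608.07630 (2016).
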